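# Thompson Sampling for Clustered Collaborative Bandits: A Short Regret Proof and a Corrected Eluder Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative bandits model the scheduling of calls to many users who fall into a few hidden types. For $N$ users in $C$ clusters and actions in $\mathbb R^D$, the main theorem of Dasgupta et al. states a covering number bound, an Eluder dimension bound, and a resulting Bayesian regret bound for Thompson Sampling. The Eluder dimension bound is false, so the theorem cannot be proved in its entirety. For $2\le C\le\min\{N,D\}$, we show that this dimension is exactly $N$ times that of a single user. We prove the other two statements, and improve the regret over $T$ rounds to $\tilde O(\sqrt{D(CD+N\log C)T})$. The regret proof applies the Cauchy–Schwarz inequality to one unbiased reward estimator. It uses no confidence sets or concentration inequalities, and the noise only needs bounded variance.

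## 1 Introduction

A mobile health program that delivers advice by phone has to learn when each beneficiary is likely to answer. It sees few calls per person, so it must share what it learns among people with similar habits. Dasgupta et al. [1] treat this as a collaborative bandit problem and solve it with Thompson Sampling (TS).

Their analysis concerns the class $\Omega_C$ of $N\times D$ reward matrices with $C$ distinct rows, each of norm less than $S$. Their main result [1, Theorem 4] asserts that

- **(a)** the log-covering number of $\Omega_C$ is $O(CD\log(1/\epsilon)+N\log C)$;
- **(b)** its $\epsilon$-Eluder dimension is $O(CD\log(1+2S/\epsilon^2)+CN)$.

From these and the theory of Russo and Van Roy [2], it concludes that the Bayesian regret of TS is

$$
\tilde O\left(CD\sqrt{T\Big(1+\frac ND\Big)\Big(1+\frac{N\log C}{CD}\Big)}\,\log T\right)
=\tilde O\Big(\sqrt{C(D+N)(CD+N\log C)\,T}\,\log T\Big). \tag{1}
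$$

However, **part (b) is false**, and so are Theorems 2 and 3 of [1], which state its finite-arm and infinite-arm versions. With two clusters the Eluder dimension can already be $ND$ or more. This leaves (1) without a valid proof in [1], and we know of no later correction.

In this paper we prove (1) directly. Up to a rounding error, the regret of one round is the change in the mean of one statistic when the unknown matrix is replaced by an independent copy. That statistic has second moment $O(D)$, so a round can be costly only if it reveals information about the matrix. The log-covering number limits the total information.

Our contributions are the following.

- We prove (a), and we prove (1) with the factor $C(D+N)$ **reduced to $D$** (Theorems 1 and 4). The only outside facts used are Jensen's inequality, Cauchy–Schwarz, and basic properties of mutual information.
- We disprove (b) and replace it with an exact formula (Theorems 2 and 3). The regret proof does not depend on this part.

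## 2 Related Work

**Collaborative Multi-armed Bandits.** With $D$ discrete arms, the cluster model is studied in [3, 4]. Lu and Zhang [5] reach the optimal rate $\tilde O(\sqrt{C(N+D)T})$ there with a phased elimination algorithm. These results concern other algorithms and finite arm sets, whereas (1) concerns TS on an arbitrary bounded action set.

**Thompson Sampling & Eluder Dimension.** The route taken in [1] rests on three tools from [2]: least-squares confidence sets, a bound on the sum of their widths, and the Eluder dimension of linear functions. We need none of them. Our counterexample adapts the familiar fact that indicators of single points have large Eluder dimension [2, 6].

**Information-Theoretic Analysis.** Charging regret to information and summing by the chain rule is due to Russo and Van Roy [7]. Dong and Van Roy [8] introduced the use of a rounded parameter in this analysis, and [9] extends their work to infinite action sets. The proof in [8] builds an auxiliary "compressed" sampler from a two-point selection lemma and then bounds the information ratio of that sampler.

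For contextual problems, the closest results are those of Neu et al. [10] and Gouverneur et al. [11]. Their covering bounds assume a Lipschitz log-likelihood, which sub-Gaussian noise need not have. Zhang [12] obtains bounds of the same shape through a decoupling coefficient. The form of our Theorem 1 is therefore the one this literature suggests. What we add is a short proof that covers all the hypotheses of [1], with no auxiliary sampler and no condition on the likelihood.

**Unbiased Reward Estimators.** The estimator we use comes from adversarial linear bandits [13]. The idea of controlling an information ratio through an unbiased estimator is due to Zimmert and Lattimore [14]. Lemma 1 is a classical Hellinger-distance inequality; see [15] for the use of such inequalities in bandits.

## 3 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$. Row $u$ of a matrix $R$ is $R_u$, and $\Sigma^+$ is the pseudoinverse of $\Sigma$. We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information, both in natural units.

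**Problem Formulation.** The actions form a set $\mathcal A\subset\mathbb R^D$ of vectors of Euclidean norm less than $\gamma$. An unknown matrix $R$ is drawn from an arbitrary prior on a class $\Omega\subset\mathbb R^{N\times D}$ of matrices whose rows have norm less than $S$. Put $B=S\gamma$.

In round $t$ a user $u_t\in[N]$ arrives. The learner chooses $a_t\in\mathcal A$ and observes

$$y_t=\langle R_{u_t},a_t\rangle+\eta_t .$$

Users arrive uniformly at random in [1], but the arrival rule plays no role here. The noise $\eta_t$ is independent of $R$ and of everything drawn before it, with $\mathbb E\eta_t=0$ and $\mathbb E\eta_t^2\le1$. This includes the i.i.d. $1$-sub-Gaussian noise of [1].

As in [1], optimal actions are assumed to exist. Fix a measurable choice $\alpha(\theta)\in\arg\max_{a\in\mathcal A}\langle\theta,a\rangle$. The Bayesian regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E\,\langle R_{u_t},\,\alpha(R_{u_t})-a_t\rangle .$$

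An *$\epsilon$-cover* of $\Omega$ is a set of matrices that contains, for each $R\in\Omega$, some $Z$ with

$$|\langle R_u-Z_u,a\rangle|\le\epsilon\qquad\text{for all }u\in[N],\ a\in\mathcal A. \tag{2}$$

The smallest size of such a set is $\mathcal N(\Omega,\epsilon)$. Requiring the cover to lie inside $\Omega$ would change $\epsilon$ by at most a factor of two.

**Thompson Sampling.** Let $H_t=(u_s,a_s,y_s)_{s<t}$. In round $t$, TS draws $\hat R$ from the posterior of $R$ given $(H_t,u_t)$ and plays $a_t=\alpha(\hat R_{u_t})$. We use only one consequence of this rule. *Given $(H_t,u_t)$, the action $a_t$ is independent of $R$ and has the same law as the optimal action $\alpha(R_{u_t})$.*

## 4 Proposed Method

### 4.1 Change of Measure

**Lemma 1.** *If $P,Q$ are probability measures and $\mathbb E_Pg^2,\ \mathbb E_Qg^2\le V$, then*

$$\mathbb E_Pg-\mathbb E_Qg\le2\sqrt{V\,\mathrm{KL}(P\|Q)} .$$

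*Proof.* Let $p,q$ be densities with respect to $P+Q$, and let $h^2=\int(\sqrt p-\sqrt q)^2$. By Cauchy–Schwarz and $(\sqrt p+\sqrt q)^2\le2(p+q)$,

$$\int g\,(p-q)=\int g\,(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)\le\sqrt{4Vh^2}.$$

Since $-\log x\ge1-x$, we have $\mathrm{KL}(P\|Q)=-2\int p\log\sqrt{q/p}\ge2-2\int\sqrt{pq}=h^2$. ∎

### 4.2 Thompson Sampling

**Theorem 1.** *For every class $\Omega$ as above, every prior and every $\epsilon>0$, TS satisfies*

$$\mathrm{Reg}(T)\le2\sqrt{(1+B^2)\,D\,T\log\mathcal N(\Omega,\epsilon)}+2\epsilon T .$$

*Proof.* Fix a smallest $\epsilon$-cover, and let $Z$ be its first element that satisfies (2). Thus $Z$ is a function of $R$ with at most $\mathcal N(\Omega,\epsilon)$ values.

Fix a round $t$. Until (5), all laws and expectations are conditional on $(H_t,u_t)$. Write $u,a,y$ for $u_t,a_t,y_t$, and set

$$\theta=R_u,\qquad a^*=\alpha(\theta),\qquad b(Z)=\mathbb E[a^*\mid Z],\qquad\Sigma=\mathbb E[aa^\top]=\mathbb E[a^*a^{*\top}].$$

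If $\Sigma v=0$ then $\mathbb E\langle v,a^*\rangle^2=0$. Hence $a^*$, and with it $b(Z)$, lies in the range of $\Sigma$ almost surely.

Let $Z'$ be a copy of $Z$ that is independent of everything else. We apply Lemma 1 to the law $P$ of $(Z,a,y)$, the law $Q$ of $(Z',a,y)$, and the statistic

$$g(z,a,y)=b(z)^\top\Sigma^+a\,y .$$

Let $W$ be either $Z$ or $Z'$. In both cases $a$ is independent of $(R,W)$. Given $(R,W,a)$, the reward $y$ has mean $a^\top\theta$ and second moment at most $1+B^2$. Averaging over $y$ and then over $a$ gives

$$\mathbb E\,g(W,a,y)=\mathbb E\big[b(W)^\top\Sigma^+\Sigma\,\theta\big]=\mathbb E\langle\theta,b(W)\rangle, \tag{3}$$

$$\frac{\mathbb E\,g(W,a,y)^2}{1+B^2}\le\mathbb E\big[b(W)^\top\Sigma^+b(W)\big]\le\mathbb E\big[a^{*\top}\Sigma^+a^*\big]=\operatorname{tr}(\Sigma^+\Sigma)\le D. \tag{4}$$

The first inequality in (4) uses $\Sigma^+\Sigma\Sigma^+=\Sigma^+$, and the second is Jensen's inequality.

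For $W=Z'$, the mean (3) is the expected reward of TS. Indeed, by independence,

$$\mathbb E\langle\theta,b(Z')\rangle=\langle\mathbb E\theta,\mathbb Ea^*\rangle=\mathbb E\langle\theta,a\rangle .$$

For $W=Z$, it falls short of the optimal expected reward by at most $2\epsilon$:

$$\mathbb E\langle\theta,\,a^*-b(Z)\rangle=\mathbb E\langle\theta-Z_u,\,a^*-b(Z)\rangle\le2\epsilon .$$

The equality holds because $\mathbb E[a^*-b(Z)\mid Z]=0$. The inequality follows from (2), since $a^*$ is an action and $b(Z)$ is an average of actions. Lemma 1 now yields

$$\mathbb E\langle\theta,a^*-a\rangle\le2\sqrt{(1+B^2)\,D\,I_t}+2\epsilon,\qquad I_t:=\mathrm{KL}(P\|Q). \tag{5}$$

Now remove the conditioning. By definition $\mathbb EI_t=I(Z;a_t,y_t\mid H_t,u_t)$, so the chain rule gives

$$\sum_{t=1}^T\mathbb EI_t\le I(Z;H_{T+1})\le\log\mathcal N(\Omega,\epsilon).$$

By concavity, $\sum_t\mathbb E\sqrt{I_t}\le\sqrt{T\log\mathcal N(\Omega,\epsilon)}$. Taking expectations in (5) and summing over $t$ finishes the proof. ∎

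## 5 Theoretical Bounds - Clustered Low Rank Bandits

**Cluster Model.** Let $\Omega_C$ be the set of $N\times D$ matrices with at most $C$ distinct rows, each of norm less than $S$. The setup of [1] also asks for rank exactly $C$, and we call that subclass $\Omega_C^{=}$. All three theorems below hold for both classes.

A matrix $R$ is viewed as the function $(u,a)\mapsto\langle R_u,a\rangle$ on $[N]\times\mathcal A$.

**Definition 1** (Russo and Van Roy [2]). A sequence $x_1,\dots,x_m$ is *$\delta$-Eluder* for a function class $\mathcal F$ if for every $k$ there are *witnesses* $f,f'\in\mathcal F$ with

$$\sum_{i<k}\big(f(x_i)-f'(x_i)\big)^2\le\delta^2<\big(f(x_k)-f'(x_k)\big)^2 .$$

The dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence that is $\delta$-Eluder for some $\delta\ge\epsilon$.

Definition 1 of [1] prints the domain as $[C]\times[D]$. The notion of independence preceding it and the proofs that follow it use (user, action) pairs. The application to regret also requires these pairs, since cluster labels are not observed.

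**Cluster Model with finite arms.** The failure of (b) is easiest to see for $\mathcal A=\{e_1,\dots,e_D\}$. Here [1, Theorem 2] claims the upper bound $(2D+N)C$.

**Theorem 2.** *For this action set, with $C=2$, $S=1$ and $N,D\ge2$, the $\frac12$-Eluder dimension is at least $ND$. For $N=D=7$ this is $49$, whereas $(2D+N)C=42$.*

*Proof.* List the $ND$ pairs $(u,e_j)$ in any order. For the pair $(u,e_j)$, pick $k\ne j$. Take the two matrices whose row $u$ is $\pm e_j/2$ and whose other rows all equal $e_k/2$. Each has two distinct rows and rank two. They differ by $1$ at $(u,e_j)$ and agree at every other pair. ∎

**Cluster Model with infinite arms.** The same construction determines the dimension for every action set. Let $\mathcal L=\{a\mapsto\langle\theta,a\rangle:\|\theta\|<S\}$ be the class of reward functions of a single user on $\mathcal A$.

**Theorem 3.** *For $2\le C\le\min\{N,D\}$, every $\mathcal A$ and every $\epsilon>0$,*

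$$\dim_E(\Omega_C,\epsilon)=\dim_E(\Omega_C^{=},\epsilon)=N\dim_E(\mathcal L,\epsilon).$$

*If $\mathcal A$ is the closed unit ball and $\epsilon\le S$, this is at least $ND\log_2(S/\epsilon)$.*

*Proof Sketch.* The witnesses may change from one step to the next, so the current user can always be given a cluster of her own. Observations of other users then say nothing about her row. Appendix A gives the full proof.

For $C=2$, $S=1$ and $N=D$, this lower bound exceeds the expression in (b) by a factor of order $D$, uniformly in $\epsilon\le\frac12$. The other two statements of the theorem in [1] are true.

**Theorem 4.** *In the cluster model, for all $N,D,C\ge1$, every action set and every prior:*

*(i) $\log\mathcal N(\Omega_C,\epsilon)\le CD\log(1+2B/\epsilon)+N\log C$ for all $\epsilon>0$;*

*(ii) for all $T\ge1$, TS satisfies*

$$\mathrm{Reg}(T)\le2\sqrt{(1+B^2)\,D\,T\,\big(CD\log(1+2T)+N\log C\big)}+2B .$$

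*In particular, statement (a) and the regret bound (1) hold.*

*Proof.* In a ball of radius $S$ in a $d$-dimensional normed space, take a maximal set of points at mutual distance more than $r$. Every point of the ball is within $r$ of this set. The balls of radius $r/2$ around its points are disjoint and lie in a ball of radius $S+r/2$. Comparing volumes, the set has at most $(1+2S/r)^d$ points.

Take $d=D$ and $r=\epsilon/\gamma$. Rounding each distinct row of $R\in\Omega_C$ to this set produces a matrix that satisfies (2). That matrix is described by $C$ points of the set and one of $C^N$ assignments of users. This is the count used in [1], and it proves (i).

Theorem 1 with $\epsilon=B/T$ gives (ii). Since $D\le C(D+N)$, (ii) implies (1). ∎

**Remark (comparison of rates).** Ignoring logarithms, (ii) improves (1) by a factor $\sqrt{C(1+N/D)}$. The remark after Theorem 4 in [1] raises the problem of removing the factor $\sqrt{1+N\log C/(CD)}$ from (1). Our gain is at least that large, so the factor can be removed.

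The bound (1) treats $S$ and $\gamma$ as constants. Our constant is $O(1+B)$, and any bound of the form (1) needs a constant of order at least $B$. To see this, take a prior symmetric under $R\mapsto-R$, rows of norm $S/2$, and an action ball of radius $\gamma/2$. The first round alone then costs $B/4$.

**Remark (general low rank).** The bound (1) also holds for all matrices of rank at most $C\le D$ with rows of norm less than $S$. Write $R=UV$, where $V\in\mathbb R^{C\times D}$ has orthonormal rows, so that the rows of $U$ have norm less than $S$. Using the volume bound, round each row of $U$ to within $S/(2T)$, and round $V$ to within $1/(2T)$ in the operator-norm unit ball.

Each row of $R$ moves by at most $S/T$, so we obtain a $(B/T)$-cover of size at most $(1+4T)^{C(N+D)}$. Theorem 1 gives

$$\mathrm{Reg}(T)\le2\sqrt{(1+B^2)\,CD(N+D)\,T\log(1+4T)}+2B .$$

## 6 Conclusion and Future Work

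The Eluder dimension of the cluster model equals that of $N$ unrelated users, so it cannot explain the benefit of collaboration. The benefit claimed in [1] is nevertheless real, and it follows from the covering number and one second-moment computation. Like the theory in [1], our results assume exact posterior sampling. They do not bear on the experiments of that paper.

We do not claim that Theorem 4 is optimal. With finitely many arms, it is natural to ask whether TS attains the smaller rate of [5].

## A Proof of Theoretical Results

**Theorem 3 (Restated).** *For $2\le C\le\min\{N,D\}$, both $\Omega_C$ and $\Omega_C^{=}$ have $\epsilon$-Eluder dimension $N\dim_E(\mathcal L,\epsilon)$. For the closed unit ball and $\epsilon\le S$, this is at least $ND\log_2(S/\epsilon)$.*

*Proof.* **Upper bound.** Take a $\delta$-Eluder sequence for $\Omega_C$ with $\delta\ge\epsilon$, and keep only the terms of one user $u$. Their actions form a $\delta$-Eluder sequence for $\mathcal L$. Indeed, the rows $R_u,R'_u$ of the old witnesses are witnesses, because deleting terms only decreases the sum in Definition 1. So each user occurs at most $\dim_E(\mathcal L,\epsilon)$ times.

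**Lower bound.** Let $a_1,\dots,a_m$ be $\delta$-Eluder for $\mathcal L$ with $\delta\ge\epsilon$. List the $Nm$ pairs $(u,a_k)$ in lexicographic order of $(u,k)$. We find witnesses in $\Omega_C^{=}$ for each pair.

Let $\theta,\theta'$ be witnesses for $a_k$. Only their difference matters and the ball $\|\theta\|<S$ is open, so after a small common translation both are nonzero. Choose a hyperplane through the origin that contains neither. In it, choose linearly independent vectors $v_2,\dots,v_C$ of norm less than $S$, which is possible because $C\le D$.

Assign these vectors to the users other than $u$, using each at least once, which is possible because $C\le N$. Complete this to matrices $R,R'$ by setting $R_u=\theta$ and $R'_u=\theta'$. Both have exactly $C$ distinct rows and rank $C$. They agree on all other users, so the inequalities required at $(u,a_k)$ are exactly those that $\theta,\theta'$ satisfy at $a_k$. Since $\Omega_C^{=}\subset\Omega_C$, both equalities follow.

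**The unit ball.** Let $K=\lfloor\log_2(S/\epsilon)\rfloor$. For $j=1,\dots,D$ in turn, list the actions $2^{-k}e_j$ for $k=K,K-1,\dots,0$. For the action $2^{-k}e_j$, use the witnesses $\pm\frac34\epsilon2^ke_j$, which have norm less than $S$.

They differ by $\frac32\epsilon$ at this action. Their squared differences at the earlier actions sum to at most $\frac94\epsilon^2\sum_{i\ge1}4^{-i}=\frac34\epsilon^2$. Hence $\dim_E(\mathcal L,\epsilon)\ge D(K+1)\ge D\log_2(S/\epsilon)$. ∎

**Where the earlier argument fails.** The proof in the appendix of [1] compares a fixed reference model with one alternative at each step. Its case (b2) consists of the steps at which the alternative gives the current user a wrong label that was already tried for that user. The proof bounds the number of these steps by $CD$.

Take the finite arm set with $C=2$, $S=1$ and $\epsilon=\frac12$. Let the reference place every user in cluster 1, with zero rewards. At the pair $(u,e_j)$, let the alternative move $u$ alone to cluster 2, with row $\frac34e_j$. Then $N(D-1)$ of the $ND$ steps fall under case (b2). Refuting one alternative does not rule out its label for $u$, because that label can return with a different row.
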